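# Intermediate Thrust and Infinitely Many Burns in Free-Time Optimal Orbital Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free-time fuel-optimal transfers are usually computed by prescribing the final true longitude and searching for finitely many burn arcs. This paper shows that, in three dimensions, there are open sets of boundary data for which the problem has exactly one global solution, and this solution contains an intermediate-thrust arc and infinitely many burn arcs. The data consist of a suitable departure point on a noncircular ellipse and a nearby final orbit. They are obtained for any thrust level if the transfer angle is small enough, and for any number of revolutions if the thrust is low enough and the initial eccentricity avoids a discrete set. For the same data, the fuel lost by allowing only $n$ burn arcs, all at full thrust, is of exact order $n^{-4}$.

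## Nomenclature

| Symbol | Meaning |
|---|---|
| $a$, $a_0$ | available thrust acceleration and its initial value |
| $c$ | characteristic velocity |
| $C$ | positive constant that may change from line to line |
| $e$, $P$, $h$ | eccentricity, semilatus rectum, angular momentum |
| $l$, $L$ | true longitude and transfer angle $l_f-l_0$ |
| $p$, $\kappa$ | primer vector and switching threshold |
| $r$, $v$ | position and velocity vectors |
| $S$, $S_+$ | switching function and its positive part |
| $\beta$ | reciprocal of the exhaust velocity |
| $\rho$, $\omega$ | throttle and thrust direction |

## 1. Introduction

The Pontryagin Maximum Principle (PMP) [1] allows a fuel-optimal trajectory three kinds of arcs: coast, full thrust, and intermediate (or singular) thrust. When the final time is free, a transfer can generally be improved by spreading its burns over more revolutions, so one prescribes either the number of burn arcs or the final true longitude [2, 3]. Chen [3] prescribes the longitude in his examples and develops second-order tests for extremals with finitely many regular switchings. This raises a question. Once the final longitude is prescribed, does an optimal free-time transfer have finitely many burn arcs?

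The classical theory suggests that it does. The planar intermediate-thrust extremals of the free-time problem are Lawden's spirals [4], and Robbins [5] and Kopp and Moyer [6] showed that they are not optimal. Marchal [7] extended Lawden's arcs to three dimensions and examined their optimality. Archenti and Vinh [8] tested the necessary conditions in other central fields.

When the time is fixed, the Hamiltonian need not vanish, and some planar singular arcs do satisfy these conditions. They are joined to bang arcs through infinitely many switchings, which is the Fuller phenomenon [9, 10, 11]. Zelikin and Borisov [12] constructed the corresponding local syntheses; see also the account by Chen, Caillau and Chitour [13]. More recently, Morelli et al. [14] characterized planar singular arcs and explained why they are rarely met. To our knowledge, no global minimizer of the free-time two-body problem with an intermediate-thrust arc has been exhibited.

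In this paper the question is answered in the negative. For every noncircular initial ellipse on which the true longitude is defined, and for every engine, we find an open set of boundary data with small transfer angle whose unique global solution has an intermediate-thrust arc and infinitely many burn arcs. The same holds for any prescribed transfer angle, provided that the thrust is low enough and the eccentricity lies outside a discrete set. In both cases the final orbit is close to the initial one. The mechanism is three-dimensional. A velocity component normal to the plane of the radius and the thrust leaves the Hamiltonian and the first three derivatives of the switching function unchanged, but it can reverse the sign of the fourth.

Sect. 2 states the problem. Sect. 3 constructs the singular extremals and follows their switching function over many revolutions. Sect. 4 gives sufficient conditions for global optimality that do not require finitely many switchings. Sect. 5 proves the main theorem and determines the cost of allowing only $n$ burn arcs. Sect. 6 evaluates the construction on the transfer orbit used in [3].

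## 2. Optimal control problem

### 2.1 Dynamics

We take the gravitational parameter equal to $1$ and write $U_j$ for the $j$-th derivative of $U(r)=1/|r|$. The model is that of [3], with maximum thrust $u_{max}$, initial mass $m_0$, and $\beta>0$. Writing the mass as $m=m_0e^{-\beta c}$ and setting $a_0=u_{max}/m_0$, we have

$$\ddot r=U_1(r)+a\rho\,\omega,\qquad \dot c=a\rho,\qquad a=a_0e^{\beta c},\qquad c(0)=0, \tag{1}$$

where $\rho\in[0,1]$ and $|\omega|=1$. A trajectory is called *relaxed* if only $|\omega|\le1$ is required. The relaxed velocity sets are convex.

### 2.2 Fuel-optimal problem

Position and velocity are described by five equinoctial elements and the true longitude $l$, which is followed continuously in $\mathbb R$. These coordinates exclude rectilinear and retrograde equatorial orbits. The *boundary data* are their twelve initial and final values.

**Definition 1** (Fuel-optimal problem, FOP). Given the boundary data, minimize $J=\int_0^{t_f}\rho\,dt$ over the trajectories of Eq. (1) that satisfy them. The final time and the final mass are free.

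Since $J$ is a smooth function of $c(t_f)$ with positive derivative, we minimize $c(t_f)$ instead. The solutions constructed below burn an arbitrarily small fraction of the mass, so a dry-mass constraint is inactive and is omitted.

### 2.3 Hamiltonian system

By the PMP, a relaxed minimizer admits a nonzero multiplier $(p,\dot p,\kappa)$ such that $(\rho,\omega)$ maximizes $\rho\,(p\cdot\omega-\kappa)$ and

$$\ddot p=U_2p,\qquad \dot\kappa=\beta aS_+,\qquad S=|p|-\kappa. \tag{2}$$

An *extremal* is a solution $X=(r,v,c,p,\dot p,\kappa)$ of Eqs. (1) and (2) with a maximizing control. If $\kappa>0$, then $\rho=1$ where $S>0$, $\rho=0$ where $S<0$, and $\omega=p/|p|$ where $\rho>0$. The Hamiltonian

$$H=H_0+aS_+,\qquad H_0=p\cdot U_1-\dot p\cdot v,$$

is constant along extremals. It vanishes along minimizers because the time is free.

Extremals solve an upper semicontinuous differential inclusion with compact convex values. Hence one passes through every point, it can be continued while it stays in a compact set, and uniform limits of extremals are extremals [15].

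Set $\sigma=aS$ and

$$z_1=\tfrac12(|p|^2-\kappa^2),\quad z_2=p\cdot\dot p,\quad z_3=|\dot p|^2+U_2[p,p],\quad z_4=4U_2[p,\dot p]+U_3[p,p,v].$$

For $\kappa>0$, differentiation gives $\dot\sigma=az_2/|p|$ where $p\ne0$, and

$$\dot z_1=z_2+\vartheta z_1,\qquad \dot z_2=z_3,\qquad \dot z_3=z_4,\qquad \dot z_4=A+a\rho B. \tag{3}$$

Here $\vartheta$ is a bounded function of time, $B=U_3[p,p,p]/|p|$, and

$$A=4|U_2p|^2+4U_2[\dot p,\dot p]+6U_3[p,\dot p,v]+U_4[p,p,v,v]+U_3[p,p,U_1].$$

**Definition 2.** A *Fuller point* is a point $X$ at which $\kappa>0$, $H=0$, $z=0$, $B<0$, and the singular throttle $-A/(aB)$ lies in $(0,1)$.

The inequality $B<0$ is the strict form of the necessary condition in [5, 6].

## 3. Singular extremals of the free-time problem

### 3.1 Parameterized family of singular points

Let $-1/\sqrt5<s<0$, $\gamma=\sqrt{1-s^2}$, and $k=\sqrt{1-3s^2}$. For real $y$ and $\nu$, consider the point with $c=0$, $\kappa=1$, and

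$$r=(1,0,0),\quad p=(s,\gamma,0),\quad \dot p=k(-\gamma,s,0),\quad v=y\,p-\frac{s}{k^2}\,\dot p+(0,0,\nu). \tag{4}$$

Define $y_*$ and $\nu_*>0$ by

$$y_*=\frac{(3-7s^2)\gamma}{(3-5s^2)k},\qquad \nu_*^2=\frac{s^2(1-3s^2)(27-75s^2+60s^4)}{(3-5s^2)^2(1-5s^2)}.$$

**Lemma 1.** *At the point (4), $H=z_1=z_2=z_3=0$, $p\times v\neq0$, and*

$$B=3s(3-5s^2)<0,\qquad z_4=B\,(y-y_*).$$

*If $y=y_*$, then $A=3(1-5s^2)(\nu^2-\nu_*^2)$.*

*Proof.* We have $p\cdot v=y$, $\dot p\cdot v=-s$, $v_1=s(y+\gamma/k)$, and $|v|^2=y^2+s^2/k^2+\nu^2$. The derivatives of $U$ at $(1,0,0)$ give

$$\begin{aligned}
&U_2[p,p]=-k^2,\quad U_2[p,\dot p]=-3sk\gamma,\quad U_2[\dot p,\dot p]=k^2(2-3s^2),\quad |U_2p|^2=1+3s^2,\\
&U_3[p,p,p]=9s-15s^3,\qquad U_3[p,p,v]=3(1-5s^2)v_1+6sy,\\
&U_3[p,p,U_1]=-3k^2,\qquad U_3[p,\dot p,v]=-3k\gamma(y-5sv_1)-3s^2,\\
&U_4[p,p,v,v]=3(1-5s^2)|v|^2+6y^2-15(1-7s^2)v_1^2-60sv_1y .
\end{aligned}$$

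The first assertions follow. Collecting terms,

$$A=3(3-30s^2+35s^4)y^2-6(3-9s^2+10s^4)\frac{\gamma}{k}\,y+\frac{3(3+6s^2-40s^4+19s^6)}{k^2}+3(1-5s^2)\nu^2. \tag{5}$$

Substituting $y=y_*$ gives the last assertion. ∎

**Remark 1.** For $\nu=0$, the quotient $-A/B$ is the thrust law of Lawden's spiral. It is negative when $B<0$, which is the classical obstruction. For $\nu>\nu_*$ it is positive. Since spatial singular arcs go back to [7], no priority is claimed for the algebra of Lemma 1.

For $f\ge0$, let $X(s,f)$ be the point (4) with $y=y_*$ and with $\nu\ge\nu_*$ determined by $A=-fB$. At this point

$$v_1=\frac{6s\gamma(1-2s^2)}{k(3-5s^2)},\quad v_2=\frac{k(3-4s^2)}{3-5s^2},\quad h^2=v_2^2+\nu^2,\quad e^2=(h^2-1)^2+h^2v_1^2. \tag{6}$$

For fixed $f$, the eccentricity $e(s,f)$ tends to $0$ as $s\to0$ and to $\infty$ as $s\to-1/\sqrt5$. Multiplying lengths by $\lambda$ and times by $\lambda^{3/2}$ preserves $H=0$ and $z=0$, and it changes $-A/B$ into $f/\lambda^2$. After a scaling and a rotation, the family therefore provides a point on any given noncircular ellipse, with $\lambda=|r|\ge P/2$. Choosing $f=a_0P^2/8$, we obtain the following.

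**Corollary 1.** *For every engine, every ellipse with $0<e<1$ carries a Fuller point with $c=0$, $p\times v\ne0$, and singular throttle at most $1/2$.*

### 3.2 Extremals near a Fuller point

The next lemma collects the facts about the Fuller phenomenon that we need. They are close to results in [10, 11, 12], and a direct proof is included. Set $N=\max_i|z_i|^{1/(5-i)}$.

**Lemma 2.** *A Fuller point $X_*$ has a neighborhood $\mathcal V$ and a constant $C$ such that the following hold for extremals lying in $\mathcal V$.*

1. *If $N<d/C$ on $[t_0-d,t_0+d]$, then $z(t_0)=0$.*
2. *If $z(t_0)=0$ and $z_1$ does not take both signs on $[t_0,t_0+d]$, then $z\equiv0$ on this interval.*
3. *For every small $\delta>0$, some extremal starting at $X_*$ lies in $\mathcal V$ on $[0,2\delta]$, has $z\equiv0$ on $[0,\delta]$, and has $z\not\equiv0$ on $[\delta,2\delta]$.*

*Proof.* Near $X_*$ we have $A\ge1/C$ and $A+aB\le-1/C$, so $z_1\dot z_4\le-|z_1|/C$. The function $I=z_2z_3-z_1z_4$ satisfies $|I|\le2N^5$. If $\mathcal V$ is small enough,

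$$\dot I=z_3^2-z_1\dot z_4-\vartheta z_1z_4\ge|z_1|/C.$$

Let $N=N(t)>0$. The functions $u\mapsto z_i(t+Nu)/N^{5-i}$ are uniformly Lipschitz on $[0,1]$, and one of them has modulus $1$ at $u=0$. If the first one vanished identically in a uniform limit, Eq. (3) would force all four to vanish. By the Arzelà–Ascoli theorem its $L^1$ norm is therefore bounded below, and

$$I(t+N)-I(t)\ge N^5/C.$$

Suppose that $z(t_0)\ne0$ and $I(t_0)\ge0$. Put $t_{j+1}=t_j+N(t_j)$. Since $0\le I(t_j)\le2N(t_j)^5$, we get

$$I(t_{j+1})^{1/5}-I(t_j)^{1/5}\ge(t_{j+1}-t_j)/C.$$

The steps are bounded below because $I(t_1)>0$. Summing up to the last $t_j\le t_0+d$ yields

$$d\le C\max_{[t_0,t_0+d]}N. \tag{7}$$

If $I(t_0)\le0$, the same argument applies backward in time. This proves part 1.

For part 2, suppose that $z_1\ge0$. Then $\dot z_4<0$ where $z_1>0$, and Eq. (3) gives $\dot z_4=0$ almost everywhere on $\{z_1=0\}$. Integrating from $t_0$ gives $z_1\le0$, hence $z\equiv0$. The case $z_1\le0$ is symmetric.

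For part 3, the feedback $\rho=-A/(aB)$ gives an extremal with $z\equiv0$ on $[0,\delta]$. At time $\delta$, increase $\kappa$ by $1/j$ and follow any extremal from the new point. There $z\ne0$ and $I=0$, so Eq. (7) gives $\max_{[\delta,2\delta]}N\ge\delta/C$. A uniform limit along a subsequence $j\to\infty$ is the required continuation. ∎

### 3.3 The switching function over many revolutions

As the thrust decreases, the Fuller points approach the points $X(s,0)$, where $A=0$. This degenerate zero of $S$ recurs on each revolution of the unpowered motion. We shall show that the thrust removes the degeneracy at the later passages.

A *free motion* is a solution of $\ddot r=U_1$, $\ddot p=U_2p$, with $\kappa=1$. Let $(s_1,0)$ be the maximal interval adjacent to $0$ on which $e(s,0)<1$. For $s$ in this interval and $y$ near $y_*$, let $G(y)$ be the integral of $S_+$ over one orbital period of the free motion starting from the point (4) with $\nu=\nu_*$.

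**Lemma 3.** *Every elliptic free motion with $H_0=0$ is periodic, including its primer vector. For $s\in(s_1,0)$, the following also hold.*

1. *Along the free motion from $X(s,0)$, the function $S$ has exactly two zeros per period. The zero at $t=0$ has order five, and the other is simple.*
2. *$G(y_*)$ and $G'(y_*)$ are analytic in $s$. As $s\to0$, $G(y_*)=O(s^3)$ and $G'(y_*)=-6s+O(s^2)$.*

*Proof.* We first recover the classical form of the primer vector [4]. Since $H_0=0$, the function $W=p\cdot r$ satisfies

$$\ddot W=-W/|r|^3,\qquad \tfrac{d}{dt}(p\cdot v)=2\ddot W.$$

The component of $p$ normal to the orbit satisfies the same equation as $W$. Both are thus linear forms in $r$, say $W=b\cdot r$ and $b'\cdot r$, with $b$ and $b'$ in the orbital plane. Moreover, $(p-2b)\cdot v$ is constant.

Let $\theta$ be the polar angle measured from the initial point, and let $e_\theta$ and $e_h$ be the transverse and normal unit vectors. As $v-e_\theta/h$ is constant, we obtain

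$$p=b+\big(b_0+h^{-2}\,b\cdot e_\theta\big)\,|r|\,e_\theta+(b'\cdot r)\,e_h \tag{8}$$

for a constant $b_0$. This proves periodicity.

Now start from the point (4), so that

$$1/|r|=h^{-2}\big(1+(h^2-1)\cos\theta-hv_1\sin\theta\big).$$

By Eq. (8), $F=z_1/|r|^2$ is a trigonometric polynomial in $\theta$ of degree at most three. Its third harmonic is that of $h^{-2}(b\cdot e_\theta)^2/|r|$. Since $F$ vanishes to order at least three at $\theta=0$,

$$F=\sin^6(\theta/2)\,\varphi\big(\cot(\theta/2)\big),\qquad \varphi(u)=\varphi_0+\varphi_1u+\varphi_2u^2+\varphi_3u^3,$$

with real coefficients. Comparing Taylor coefficients at $\theta=0$, and then the coefficients of $e^{3i\theta}$, gives

$$\varphi_3=\frac{4z_4}{3h^3},\qquad \varphi_2=\frac{2(A+4v_1z_4)}{3h^4},\qquad \varphi(i)=\frac{8}{h^4}(s-ib_2)^2(h^2-1+ihv_1). \tag{9}$$

Here $s$ and $b_2$ are the radial and transverse components of $b$ at $t=0$. The relation $b\cdot v=\dot W$ gives $hb_2=y-k\gamma-sv_1$.

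At $X(s,0)$ we have $\varphi_2=\varphi_3=0$ and $hb_2=s^2\chi$, where $\chi=\gamma k/(3-5s^2)\in(0,1/3]$. Hence

$$\varphi_1=\operatorname{Im}\varphi(i)=\frac{8s^3}{h^3}\left[\Big(1-\frac{s^2\chi^2}{h^2}\Big)\frac{v_1}{s}-2\chi\Big(1-\frac1{h^2}\Big)\right].$$

Eq. (6) gives $v_1/s\ge9/5$ and $h^2\ge2/5$. The bracket is therefore at least $17/10-2/3$, and $\varphi_1<0$. This proves part 1. It also shows that, within $(0,2\pi)$, $S$ is positive exactly on an interval $(\theta_1,2\pi)$, where $\theta_1$ is analytic in $s$.

By dominated convergence,

$$G(y_*)=\int_{\theta_1}^{2\pi}\frac{2|r|^4F}{h(1+|p|)}\,d\theta,\qquad G'(y_*)=\int_{\theta_1}^{2\pi}\partial_y\!\left[\frac{2|r|^4F}{h(1+|p|)}\right]d\theta .$$

Both expressions are analytic in $s$.

As $s\to0$, we have $y_*=1+O(s^2)$, $h=1+O(s^2)$, $v_1=2s+O(s^3)$, and $b_2=O(s^2)$. Thus $\varphi(i)=16is^3+O(s^4)$, so that $F=O(s^3)$ and $\theta_1=\pi+O(s)$. Eq. (5) gives $\partial_yA=O(s^2)$. Eq. (9) then gives

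$$\partial_y\varphi_3=12s+O(s^2),\qquad \partial_y\varphi_2=O(s^2),\qquad \partial_y\varphi(i)=O(s^2).$$

Consequently $\partial_y\varphi=12s(u^3+u)$, up to coefficients of order $s^2$, and

$$G'(y_*)=12s\int_\pi^{2\pi}\sin^3(\theta/2)\cos(\theta/2)\,d\theta+O(s^2)=-6s+O(s^2).\qquad∎$$

Fix $P$ and $\beta$. In the units of Eq. (4), the reciprocal exhaust velocity becomes $\tilde\beta=\beta h/\sqrt P$.

**Definition 3.** The *exceptional set* $\mathcal E$ consists of the values $e(s,0)$ for those $s\in(s_1,0)$ at which $\partial_se(s,0)=0$ or $G'(y_*)+\tilde\beta G(y_*)=0$.

Both functions are analytic, and neither vanishes for small $s\neq0$. Hence $\mathcal E$ has no accumulation point in $[0,1)$. It depends only on $\beta/\sqrt P$.

**Lemma 4.** *Let an ellipse with $e\in(0,1)\setminus\mathcal E$ be given. For small $a_0$, it carries Fuller points $X_*(a_0)$ that converge, as $a_0\to0$, to a scaled and rotated copy of some $X(s,0)$. Their singular throttles tend to $1/2$.*

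*Moreover, for any $0<T_0<T_+$ there is a constant $C$ such that, for small $a_0$, every extremal starting within distance $a_0^2$ of $X_*(a_0)$ satisfies*

$$\operatorname{meas}\{t\in[T_0,T_+]:|S(t)|\le\lambda\}\le C\lambda\,a_0^{-4/5}\qquad\text{for all }\lambda>0. \tag{10}$$

*Proof.* Choose $s\in(s_1,0)$ with $e(s,0)=e$. Choose units and axes so that $X(s,0)$ lies on the ellipse; then $\beta=\tilde\beta$. Since $\partial_se\ne0$, the equation $e(s(f),f)=e$ has a smooth solution $s(f)$. Take $f=a_0/2$, and scale and rotate $X(s(f),f)$ onto the ellipse. This defines a smooth curve $X_*(a_0)$ with the first two properties.

Let $X^0$ be the free motion from $X_*(0)$, with period $\Pi$ and switching function $S^0$. The extremals under consideration satisfy $X=X^0+O(a_0)$. Their throttles therefore converge to $\rho^0=\mathbf 1_{\{S^0>0\}}$ away from the finitely many zeros of $S^0$. It follows that $(X-X^0)/a_0$ converges uniformly to a solution of the linearized equations, with forcing $\rho^0p^0/|p^0|$ in the velocity equation. Near the zeros of $S^0$ we thus have, uniformly over these extremals,

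$$S=S^0+a_0S^1+o(a_0),\qquad \dot S=\dot S^0+O(a_0),$$

with $S^1$ continuous. We claim that

$$S^1(j\Pi)=-j\,\big(G'(y_*)+\beta G(y_*)\big)\ne0,\qquad j=1,2,\dots \tag{11}$$

There are three contributions. The displacement of the initial point contributes nothing: the free motion from $X_*(a_0)$ has $S=0$ at multiples of its own period, and $\dot S^0(j\Pi)=0$. The growth of $\kappa$ contributes $-j\beta G(y_*)$, by Eq. (2).

For the contribution of the thrust, let $Y$ be the forced variation of $(r,v,p,\dot p)$ with $Y(0)=0$. Let $V(t)$ be the $y$-derivative, at time $t-j\Pi$, of the free motion from the point (4). The symplectic product

$$\Omega=Y_p\cdot V_v-Y_{\dot p}\cdot V_r-V_p\cdot Y_v+V_{\dot p}\cdot Y_r$$

vanishes at $t=0$ and satisfies $\dot\Omega=-\rho^0\,V_p\cdot p^0/|p^0|$. At $t=j\Pi$, the only nonzero component of $V$ is $V_v=p^0$, a unit vector. Hence $\Omega(j\Pi)$ is the required variation of $|p|$, and

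$$\Omega(j\Pi)=-\partial_y\int_{-j\Pi}^{0}S_+\,dt=-jG'(y_*).$$

The dependence of the period on $y$ does not enter, because $S^0(-j\Pi)=0$. This proves Eq. (11).

Away from the points $j\Pi$, the function $S^0$ has only simple zeros, and the measure in Eq. (10) is $O(\lambda)$. In a small fixed neighborhood of $j\Pi$ we have $|S^1|\ge3\alpha$ for some $\alpha>0$, and there are two cases.

If $\lambda\le\alpha a_0$, then $|S|\le\lambda$ implies $|S^0|\ge\alpha a_0$. This inequality defines two intervals. On each of them $|\dot S|\ge a_0^{4/5}/C$, because the zero of $S^0$ has order five. This gives Eq. (10).

If $\lambda>\alpha a_0$, then $|S|\le\lambda$ implies $|S^0|\le C\lambda$. The measure is then at most $C\lambda^{1/5}\le C\lambda a_0^{-4/5}$. ∎

## 4. Sufficient conditions for global optimality

### 4.1 Comparison with a reference extremal

Let bars denote the state and control of a reference extremal with $\kappa>0$. The quantities $p$, $\kappa$, $S$, and $\sigma$ always refer to this extremal. We take $\bar\omega=p/|p|$, or any unit vector where $p=0$.

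For a nearby relaxed trajectory with the same initial state, put $\xi=r-\bar r$, $\eta=c-\bar c$, and

$$\Psi=\kappa\eta-p\cdot\dot\xi+\dot p\cdot\xi,\qquad E=a|S|\,|\rho-\bar\rho|+a\rho\,(|p|-p\cdot\omega)\ge0.$$

Differentiating and using Eqs. (1) and (2), we obtain

$$\dot\Psi=E-\sigma_+\big(e^{\beta\eta}-1-\beta\eta\big)-\tfrac12U_3(\bar r)[p,\xi,\xi]+O(|\xi|^3). \tag{12}$$

We shall also use

$$E\ge\tfrac14\kappa\,a\rho\,|\omega-\bar\omega|^2. \tag{13}$$

This follows from $|p|-p\cdot\omega\ge\frac12|p||\omega-\bar\omega|^2$, treating the cases $S\ge0$ and $S<0$ separately.

### 4.2 Sufficient optimality conditions

Fix an ellipse, the constant $\beta$, and a number $K\ge1$. Consider a reference extremal on $[0,2T]$ with $H=0$ and $\bar c(0)=0$, and a time $0<T_0\le\min(\varepsilon,2T)$.

**Condition 1.** The initial orbit is within $\varepsilon$ of the fixed ellipse. Moreover $T\le K$, $a_0\le K$, and $a_0T\le\varepsilon$. On $[0,2T]$ we have $|p|,|\dot p|\le K$ and $1/K\le\kappa\le K$.

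**Condition 2.** On $[0,T_0]$ we have $U_3[p,p,p]\le-1/K$, $|p\times\bar v|\ge1/K$, and $|\ddot\sigma|\le\varepsilon$ almost everywhere.

**Condition 3.** For all $\lambda>0$, $\operatorname{meas}\{t\in[T_0,2T]:|S|\le\lambda\}\le\varepsilon\lambda/a_0$.

Nothing is assumed about the number of switchings in $[0,T_0]$. As in [5, 6], the decisive variable is the second primitive of the variation of the thrust acceleration, $\zeta(t)=\int_0^t\eta$.

**Proposition 1.** *There are $\varepsilon>0$ and $C$, depending only on the ellipse, $\beta$, and $K$, with the following property. Under Conditions 1–3, the reference trajectory on $[0,T]$ is the unique solution of the FOP for its boundary data, even among relaxed trajectories.*

*Moreover, let a relaxed transfer with the same data have duration $T'$ and excess cost $\Delta=c(T')-\bar c(T)\le\varepsilon$. Then $T/2\le T'\le2T$ and*

$$\int_0^{\min(T_0,T')}\zeta^2\,dt\le C\Delta. \tag{14}$$

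*Proof.* Consider such a transfer, with $\Delta$ of either sign, and put $\tau=T'-T$. All constants below are independent of $\varepsilon$.

*Step 1: first estimates.* Both trajectories have total impulse $O(\varepsilon)$. Their orbital elements therefore vary by $O(\varepsilon)$, and $\dot l=h/|r|^2+O(a\rho)$ bounds $T'$. Both stay within $C\varepsilon t$ in position, and $C\varepsilon$ in velocity, of the Kepler motion from the initial state.

Equality of the final longitudes gives $\tau=O(\varepsilon)$. Equality of the final positions then gives $|\tau|\le C\varepsilon(T+T')$. Hence $T/2\le T'\le2T$ and $|\xi|\le C\varepsilon$.

At time $T'$, the differences $\xi$, $\dot\xi$, and $\eta-\Delta$ are minus the increments of $\bar r$, $\bar v$, and $\bar c$ from $T$ to $T'$. The multiplier is Lipschitz and $H=0$, so

$$\Psi(T')=\kappa(T')\Delta+\int_T^{T'}H\,dt+O(\tau^2)=\kappa(T')\Delta+O(\tau^2). \tag{15}$$

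Set $T_1=\min(T_0,T')$ and

$$D=\int_0^{T'}E+\int_0^{T_1}|\xi|^2+|\Delta|,\qquad R=a_0\int_{T_1}^{T'}|\rho-\bar\rho|,$$

$$Q=R+\int_0^{T'}a\rho\,|\omega-\bar\omega|+\int_0^{T_1}|\xi|+|\Delta|.$$

If $R>0$, apply Condition 3 with $\lambda=R/(2\varepsilon)$. At least half of $R$ comes from times when $|S|>\lambda$, so $\int E\ge R^2/(4\varepsilon)$. The other terms of $Q$ are estimated by Eq. (13), the Cauchy–Schwarz inequality, and $|\Delta|\le C\varepsilon$. We obtain

$$Q^2\le C\varepsilon D. \tag{16}$$

*Step 2: the interval $[T_1,T']$.* The differences satisfy

$$\dot\eta=a(\rho-\bar\rho)+O(a_0|\eta|),\qquad a\rho\omega-\bar a\bar\rho\bar\omega=\dot\eta\,\bar\omega+a\rho(\omega-\bar\omega). \tag{17}$$

Integrating backward from $T'$ gives $|\eta|\le C(Q+|\tau|)$ on $[T_1,T']$. The difference of the thrust accelerations thus has $L^1$ norm at most $C(Q+\varepsilon|\tau|)$ there.

Continue $\bar r$ to negative times by coasting. The function $r(t)-\bar r(t-\tau)$ vanishes at $T'$ together with its derivative. Shifting the reference thrust by $\tau$ changes its primitive by $O(a_0|\tau|)$, and $a_0T\le\varepsilon$. Gronwall's inequality therefore bounds $|r(t)-\bar r(t-\tau)|$ by $C(Q+\varepsilon|\tau|)$. Hence

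$$\xi=-\tau\bar v+O(Q+\varepsilon|\tau|)\qquad\text{on }[T_1,T']. \tag{18}$$

*Step 3: the interval $[0,T_1]$.* Here $\bar\omega$ is bounded in $C^2$, and

$$\ddot\xi=\ddot\zeta\,\bar\omega+a\rho(\omega-\bar\omega)+O(|\xi|).$$

Integrate twice, and integrate the first term by parts. This gives $\xi=\zeta\bar\omega+O(Q+\int_0^{T_1}|\zeta|)$. Since $T_1\le\varepsilon$, integrating this relation shows that $\int_0^{T_1}|\zeta|\le CQ$. Thus

$$\xi=\zeta\bar\omega+O(Q)\qquad\text{on }[0,T_1]. \tag{19}$$

In particular, $\int_0^{T_1}\zeta^2\le CD$.

Compare Eqs. (18) and (19) at $T_1$ and take the vector product with $p$. Condition 2 yields $|\tau|\le CQ$. It follows that $|\xi|+|\eta|\le CQ$ on $[T_1,T']$. On $[0,T_1]$, Condition 2 and Eq. (19) give

$$-\tfrac12U_3[p,\xi,\xi]\ge|\xi|^2/C-CQ^2. \tag{20}$$

*Step 4: the mass term.* We claim that

$$\int_0^{T_1}\sigma_+\eta^2\le C\varepsilon D. \tag{21}$$

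Let $t\in[0,T_1]$ with $\sigma(t)>0$, and put $d=\sqrt{\sigma(t)/\varepsilon}$. Let $\mathcal J$ be the intersection of $[0,T_1]$ with $[t,t+d]$ if $\dot\sigma(t)\ge0$, and with $[t-d,t]$ otherwise. By Condition 2, $\sigma\ge\sigma(t)/2$ on $\mathcal J$. Eq. (17) gives

$$|\eta(t)|\le C\big(\min_{\mathcal J}|\eta|+R_{\mathcal J}\big),\qquad R_{\mathcal J}=a_0\int_{\mathcal J}|\rho-\bar\rho|\le2\varepsilon .$$

The second term satisfies $\sigma(t)R_{\mathcal J}^2\le C\varepsilon\int_{\mathcal J}E$.

If $\mathcal J$ contains $0$ or $T_1$, then $\min_{\mathcal J}|\eta|\le CQ$. Otherwise $\mathcal J$ has length $d$, and $\int_{\mathcal J}|\zeta|\ge\frac14d^2\min_{\mathcal J}|\dot\zeta|$. In that case

$$\sigma(t)\min_{\mathcal J}\eta^2\le16\,\varepsilon\,(M\zeta)(t)^2,$$

where $M\zeta$ is the uncentered Hardy–Littlewood maximal function of $\zeta\mathbf 1_{[0,T_1]}$. Since $M$ is bounded on $L^2$, integration in $t$ proves Eq. (21).

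*Step 5: conclusion.* Integrate Eq. (12) over $[0,T']$. Using Eqs. (15), (16), (20), and (21), together with the bounds on $\tau$, $\xi$, and $\eta$, we find

$$\kappa(T')\Delta\ge\int_0^{T'}E+\frac1C\int_0^{T_1}|\xi|^2-C\varepsilon D.$$

For small $\varepsilon$, this implies $D\le C\max(\Delta,0)$. If $\Delta\le0$, then $D=Q=0$, so $\tau=0$ and the two trajectories coincide. If $\Delta>0$, we obtain Eq. (14). ∎

## 5. Optimal transfers with infinitely many burn arcs

### 5.1 Open sets of boundary data

We can now combine the results of Sects. 3 and 4.

**Theorem 1.** *Fix $\beta>0$ and an ellipse with $0<e<1$ that is not retrograde equatorial. Assume one of the following.*

- *(a) $a_0>0$ is arbitrary, and $L>0$ is small enough.*
- *(b) $L>0$ is arbitrary, $e$ lies outside the discrete set $\mathcal E$ of Definition 3, and $a_0>0$ is small enough.*

*Then there are boundary data with this initial orbit and with $l_f-l_0=L$ that have a neighborhood in $\mathbb R^{12}$ with the following property. For all data in the neighborhood, the FOP has exactly one solution. This solution contains an arc on which $0<\rho<1$, and infinitely many full-thrust arcs separated by coast arcs.*

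*Proof. Step 1: the reference transfer.* Let $X_*$ be the Fuller point given by Corollary 1 in case (a), and by Lemma 4 in case (b). We claim that Conditions 1–3 hold for every extremal with $H=0$ and $c(0)=0$ that starts close enough to $X_*$, whenever its transfer angle at time $T$ is at most $2L$.

In case (a), choose $K$ according to $X_*$ and $a_0$. This fixes $\varepsilon$ in Proposition 1. Take $T_0=2T$, so that Condition 3 is empty. Since $T=O(L)$ and $\ddot\sigma=O(|z_2|+|z_3|)$, the other two conditions hold for small $L$.

In case (b), choose $K$ according to $L$ and the limiting free motion. Choose $T_0\le\varepsilon$ so that the first two inequalities of Condition 2 hold strictly along that motion. For small $a_0$, Conditions 1 and 2 hold because $\ddot\sigma=O(a_0)$. Condition 3 follows from Eq. (10) once $Ca_0^{1/5}\le\varepsilon$. If $2T<T_0$, replace $T_0$ by $2T$. This proves the claim.

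Take the extremal of Lemma 2, part 3, and continue it in any way. Let $T$ be the time at which its longitude has advanced by $L$. We may choose $\delta$ so that $2\delta<\min(T_0,T/2)$ and $\bar\rho<2/3$ on $[0,\delta]$. By Proposition 1, this reference transfer is the unique solution for its boundary data.

*Step 2: nearby data are attainable.* On $\mathcal J=[\delta/3,2\delta/3]$, the reference is smooth and $0<\bar\rho<1$. For small $q\in\mathbb R^6$, add to $\bar r$ on $\mathcal J$ the cubic polynomial whose value and derivative are $0$ at the left end and $q$ at the right end. Eq. (1) determines an admissible control $(\rho_q,\omega_q)$ on $\mathcal J$, smooth in $t$ and $q$. Keep the reference control outside $\mathcal J$, and let $\Phi(q)$ be the resulting value of $(r,v)$ at time $T$.

The derivative $\Phi'(0)$ is invertible. Indeed, $S=0$ on $\mathcal J$, so Eq. (12) gives $\Psi(T)=O(|q|^2)$. If $\Phi'(0)q=0$, then the first variation of $c(T)$ vanishes as well. Solving the linearized state equation backward to the right end of $\mathcal J$ gives $q=0$.

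By the implicit function theorem, all nearby boundary data admit transfers, with costs that converge to the reference cost as the data converge.

*Step 3: convergence of the minimizers.* Transfers with such costs have bounded duration and stay in a compact set. Filippov's existence theorem [16] therefore gives a relaxed minimizer for all nearby data. As the data converge to the reference data, any uniform limit of these minimizers is a relaxed transfer whose cost is at most the reference cost. By Proposition 1, it is the reference transfer.

Normalize the multipliers of the minimizers to have unit norm at $t=0$. Any limit is a nonzero multiplier of the reference trajectory. On $[0,\delta]$, where $0<\bar\rho<1$, the maximum condition forces $S=0$ and $p=\kappa\bar\omega$. Hence $\kappa$ is a positive constant there, and the limit is a positive multiple of the reference multiplier.

After rescaling the multipliers, the minimizing extremals thus converge uniformly to the reference extremal. For data close enough they have $\kappa>0$, so they are ordinary trajectories. They also start close to $X_*$. By Step 1 and Proposition 1, each is the unique solution for its data.

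*Step 4: structure of the solutions.* For data close enough, the minimizing extremal lies in $\mathcal V$ on $[0,2\delta]$, and $N$ is arbitrarily small on $[0,\delta]$. By Lemma 2, part 1, $z\equiv0$ on $\mathcal J$. There $\rho=-A/(aB)\in(0,2/3)$.

Uniform convergence also gives $z\not\equiv0$ on $[\delta,2\delta]$. The maximal interval containing $\mathcal J$ on which $z\equiv0$ therefore ends at a time $t_e<2\delta$. By Lemma 2, part 2, $S$ takes both signs in every right neighborhood of $t_e$. Full-thrust arcs and coast arcs thus accumulate at $t_e$. ∎

**Remark 2.** In case (b), Lemma 3 shows that each complete revolution also contains a full-thrust arc and a coast arc whose lengths do not tend to zero with the thrust. These solutions are therefore multi-burn transfers in the usual sense as well.

### 5.2 Transfers with a prescribed number of burn arcs

For given boundary data, let $J_*$ be the optimal cost. Let $J_n$ be the infimum of the cost over the transfers with $\rho\in\{0,1\}$ and at most $n$ burn arcs. The thrust direction and the final time remain free.

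**Theorem 2.** *For any boundary data in the neighborhood constructed in Theorem 1, there is a constant $C$ such that, for all large $n$,*

$$C^{-1}n^{-4}\le J_n-J_*\le Cn^{-4}.$$

*Proof.* Take the optimal transfer as the reference. It suffices to prove the bounds for the excess $\Delta$ in characteristic velocity.

*Lower bound.* We may assume that $\Delta\le\varepsilon$. A competitor divides the singular interval $\mathcal J$ into at most $2n+1$ pieces on which $\rho$ is constant. On $\mathcal J$ we have $1/C\le\bar\rho\le2/3$ and $a/\bar a=1+O(\varepsilon)$. Hence $\ddot\zeta=a\rho-\bar a\bar\rho$ has constant sign and modulus at least $1/C$ on each piece.

On a piece of length $d$, identified with $[0,d]$, integrate $\ddot\zeta$ against $t^2(d-t)^2$. Two integrations by parts and the Cauchy–Schwarz inequality give $\int\zeta^2\ge d^5/C$. Summing over the pieces and using convexity, we get $\int_{\mathcal J}\zeta^2\ge n^{-4}/C$. Eq. (14) gives the lower bound.

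*Upper bound.* Divide $[0,T]$ into $O(n)$ cells of length at most $1/n$, with the ends of $\mathcal J$ among the nodes. Call a cell *dense* if $S$ has at least four zeros in it. On a dense cell, Rolle's theorem applied to $z_1e^{-\int\vartheta}$, $z_2$, and $z_3$ shows that every $z_i$ has a zero. By Eq. (3), $S=O(n^{-4})$ there.

Start from the controls $(\rho_q,\omega_q)$ of Step 2 above, constructed for the present reference. In each dense cell, keep $\omega_q$ and replace $\rho_q$ by the indicator function of the subinterval having the same integral and the same first moment. The new control takes only the values $\rho=0$ and $\rho=1$, has $O(n)$ burn arcs, and depends continuously on $q$ in $L^1$.

The resulting change in mass is $O(n^{-1})$. It vanishes at the nodes and outside the dense cells, and it has zero mean on each cell. The corresponding change $g$ in $c$ therefore vanishes at the same times, is $O(n^{-1})$, and has integral $O(n^{-3})$ over each cell.

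The thrust acceleration changes by $\dot g\,\omega_q$, and $\omega_q$ is bounded in $C^2$ on each dense cell. Integration by parts and Gronwall's inequality show that the position changes by $O(n^{-2})$ throughout, and that the final velocity does too. The new endpoint map is thus continuous and within $O(n^{-2})$ of $\Phi$. Since $\Phi'(0)$ is invertible, Brouwer's theorem gives a value $q=O(n^{-2})$ for which the boundary data are met exactly at time $T$.

For this transfer, $\xi=O(n^{-2})$ and $\omega-\bar\omega=O(n^{-2})$. On dense cells, $S=O(n^{-4})$. On the other cells, $\rho=\bar\rho$ and $\eta=O(n^{-2})$. Every term on the right of Eq. (12) is therefore $O(n^{-4})$, and so is $\Psi(T)=\kappa(T)\Delta$. Replacing $n$ by a fixed fraction of $n$ completes the proof. ∎

## 6. Numerical example

The following rounded values illustrate Eq. (6) and are not used in the proofs. The initial orbit in [3] has $P=11{,}625$ km and $e=0.75$, and its first test case has $u_{max}=10$ N and $m_0=1500$ kg. The construction of Corollary 1 gives

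$$f\approx3\times10^{-4},\qquad s\approx-0.31,\qquad (v_1,v_2,\nu)\approx(-0.67,\ 0.88,\ 0.64).$$

The Fuller point lies at a radius of about $9800$ km, about $76^\circ$ before perigee. The thrust points about $18^\circ$ below the local horizontal, and its horizontal component makes an angle of about $36^\circ$ with the orbital plane.

Theorem 1(a) applies to short transfers from this point. We have not determined whether $0.75\in\mathcal E$, and no claim is made about the transfer to the geostationary orbit computed in [3].

## 7. Conclusions

Prescribing the final true longitude does not ensure that a free-time fuel-optimal transfer has finitely many burn arcs. In three dimensions there are open sets of data, joining nearby ellipses, whose unique solution has an intermediate-thrust arc followed by infinitely many switchings. Such data exist near every noncircular ellipse on which the longitude is defined, for any thrust level if the transfer is short. They also exist for any number of revolutions if the thrust is low and the eccentricity is not exceptional.

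For these data, no transfer made of finitely many full-thrust burns is globally optimal, and the least loss with $n$ burns is of order $n^{-4}$. Two questions remain open: whether the exceptional set is empty, and whether the same structure occurs between widely separated orbits.
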